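# Self-Fulfilling Concern for Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Applications of robust control often assume that agents distrust a correct model forever. I show that learning can produce this outcome when the agents' choices move the data. Myopic agents share an unrestricted i.i.d. model of finitely many outcomes, and the true outcome distribution has full support and responds smoothly to their evaluations. They are demanding in the sense of Lanzani (2025): their common concern is a log-likelihood ratio, here against a time trend, divided by $ct^\gamma$ with $0<\gamma<1$. First, learning converges almost surely in every such economy, including stochastic fictitious play in every finite game. The limit has a correct model and a level of concern in $[0,\infty]$. Second, every equilibrium with positive finite concern that satisfies an explicit stability condition is in the support of the limit. Third, if $\gamma\le 1/2$ and concern has a first-order effect at each rational expectations equilibrium, the concern vanishes with probability zero. The exponent $1/2$ is sharp. In an entry market with $\gamma\le1/2$, the concern converges almost surely to a random level that is positive and finite.

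## 1 Introduction

An agent who distrusts her model should, it seems, come to trust it if it keeps being right. Many applications of robust control assume that she never does. In the equilibria studied by Hansen and Sargent (2008), the agents' benchmark model is often the true law of the economy, and they still guard against departures from it with the same intensity at every date. Firms pass up profitable projects, and investors require large premia, because of errors that never appear in the data.

Lanzani (2025) lets this intensity respond to evidence. His agent sets her concern for misspecification by a log-likelihood ratio. She is *statistically sophisticated* if she divides the ratio by a multiple of the sample size, and *demanding* if she divides it by something of smaller order. If a sophisticated agent settles down, her concern is proportional to the error of her best model. If a demanding agent settles on an action that her models fail to explain, she behaves as a maxmin agent.

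In both results the concern lasts because the model is wrong, and convergence is a hypothesis. They leave open whether learning can lead to the combination used in applications: a right model together with a lasting, finite concern.

I show that it can, once many demanding agents share an economy. Each agent is too small to affect the public outcome, but their choices jointly determine its distribution. They entertain all i.i.d. models, so their specification is correct in every steady state, and they test it against a time trend. Their concern is the log-likelihood ratio divided by $ct^\gamma$, where $0<\gamma<1$. On exogenous i.i.d. data this concern would vanish almost surely.

Here, however, a fall in concern changes behavior. The change in behavior creates a trend, and the trend is evidence against the model. Regaining trust thus generates reasons for distrust. For myopic agents, finitely many outcomes, and a smooth full-support aggregate response, this feedback has three consequences.

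First, learning always converges (Theorem 1). No stability, monotonicity, or potential structure is needed. In the limit the model is correct and agents best reply to it with some level of concern, possibly zero or infinite. I call such a limit a *Hansen–Sargent equilibrium*. The result covers stochastic fictitious play in every finite game, a process that can cycle forever when agents have no concern.

Second, positive and finite concern can last (Theorem 2). Every such equilibrium that satisfies an explicit stability condition lies in the support of the limit. Provided concern has a first-order effect on outcomes, the condition holds whenever there are two outcomes, whenever complementarities are moderate, and whenever concern is high enough. Long-run uncertainty attitudes are then selected by history from a continuum.

Third, rational expectations can be unlearnable (Theorem 3). Suppose concern has a first-order effect at each rational expectations equilibrium. If $\gamma\le1/2$, which includes Lanzani's example of a believer in the Law of Small Numbers, the concern vanishes with probability zero. This is so however stable the equilibrium is under ordinary learning. If $\gamma>1/2$, sufficiently stable rational expectations equilibria are reached with positive probability.

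Section 4 applies these results to a competitive entry market. There the concern converges almost surely to a finite limit. That limit is almost surely positive if and only if $\gamma\le1/2$.

### 1.1 Related Literature

**Concern for Misspecification** The static criterion comes from Hansen and Sargent (2001) and Cerreia-Vioglio et al. (2025), and its dependence on the likelihood ratio from Lanzani (2025). In Epstein and Schneider (2007), ambiguity persists because agents regard part of the environment as unlearnable. Here the agents would stop doubting if the data did not react to them. Formenti (2026) studies steady states of games with fixed attitudes toward misspecification, without modeling the learning process.

**Learning Rational Expectations** With no concern, the dynamics are of the kind studied by Bray (1982), Marcet and Sargent (1989), and Evans and Honkapohja (2001), where convergence depends on expectational stability. Bray and Savin (1986) ask whether agents could detect the parameter drift caused by their own learning. Cho and Kasa (2015) let specification tests trigger changes of model.

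The closest idea is in Cho and Kasa (2017), where entertaining a model with drifting parameters generates data that favor it. In their economy the drifting model displaces the correct one. Here agents keep their model, it becomes correct, and what persists is their distrust of it.

**Learning in Games** Stochastic fictitious play (Fudenberg and Kreps, 1993) converges in special classes of games (Hofbauer and Sandholm, 2002) but not in general (Shapley, 1964; Benaïm and Hirsch, 1999). Mazumdar et al. (2024) show that enough exogenous risk aversion and noise make a risk-adjusted equilibrium learnable in all games. Liang et al. (2026) study fictitious play without expected utility in two-action games. Foster and Young (2003) and Foster and Hart (2018) obtain approximate Nash play in all games, by random revision of rejected hypotheses and by calibrated forecasts respectively.

Theorem 1 keeps the standard forecast and imposes no lower bound on caution. Its limit need not be a Nash equilibrium, so it does not conflict with Hart and Mas-Colell (2003).

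**Methods** Raising a gain until a system stabilizes is an old idea in adaptive control (Byrnes and Willems, 1984), and Definition 2 is a minimum-phase condition of the type used there. The proofs also use standard ideas from stochastic approximation (Benaïm, 1999).

## 2 Decision Criterion

### 2.1 Static Decision Criterion

Let $Y$ be a finite set of at least two public outcomes, identified with the unit vectors of $\mathbb R^Y$. Let $A$ be a finite set listing the actions of all roles in the economy, and let $u:A\times Y\to\mathbb R$ be the utility index. The structured models are $Q=\Delta(Y)$. Given a model $q$ and a concern $\lambda>0$, the robust control value of action $a$ is

$$V_a(q,\lambda)=\min_{p\in\Delta(Y)}\Big(\mathbb E_p[u(a,y)]+\frac{R(p\|q)}{\lambda}\Big)=-\frac1\lambda\log\sum_{y}q(y)e^{-\lambda u(a,y)},$$

where $R$ is relative entropy. Set $V_a(q,0)=\mathbb E_q[u(a,y)]$. For full-support $q$, set $V_a(q,\infty)=\min_yu(a,y)$. An agent with belief $\mu\in\Delta(Q)$ evaluates $a$ by the average robust control value $\int V_a(q,\lambda)\,d\mu(q)$.

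Agents choose myopically and differ in additive tastes or costs. The vector of values therefore determines the shares choosing each action, and these shares determine the distribution of the outcome. I summarize both steps by one map.

**Assumption 1.** When the vector of values is $V\in\mathbb R^A$, the outcome is drawn from $\Phi(V)$. The map $\Phi$ is twice continuously differentiable and takes values in the interior of $\Delta(Y)$.

An *economy* is a tuple $(Y,A,u,\Phi)$ satisfying Assumption 1.

**Example 1** (Games). *Take any finite game. Let $Y$ be the set of action profiles and $A$ the disjoint union of the action sets. Let $u(a,y)$ be the payoff of $a$ against the opponents' actions in $y$, and let $\Phi$ be the product of the players' logit choice probabilities. With no concern, the process below is stochastic fictitious play.*

For full-support $q$ and $\lambda\in[0,\infty]$, write

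$$\pi(q,\lambda)=\Phi\big((V_a(q,\lambda))_{a\in A}\big).$$

This map is continuous, and it is twice continuously differentiable where $\lambda<\infty$. The maxmin outcome $\pi^\circ=\pi(q,\infty)$ does not depend on $q$.

### 2.2 Preference Evolution

Agents share a Dirichlet prior on $Q$. After history $h_t=(y_1,\dots,y_t)$, their Bayesian posterior is $\mu_t$ and the empirical distribution is $q_t=\frac1t\sum_{s\le t}y_s$.

The unstructured alternatives $N(Q)$ are time trends. Under a trend, outcomes are independent, and outcome $y$ has probability proportional to $\exp(\theta_y+\theta'_ys)$ at date $s$, for some $\theta,\theta'\in\mathbb R^Y$. The concern is

$$\lambda_t=\frac{LLR(h_t,Q)}{c\,t^\gamma},\qquad LLR(h_t,Q)=\log\frac{\sup_{P\in N(Q)}P(h_t)}{\max_{q\in Q}\prod_{s\le t}q(y_s)},\tag{1}$$

with $\lambda_0=0$. Unless stated otherwise, $c>0$ and $\gamma\in(0,1)$ are arbitrary. The next outcome is drawn from

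$$p_t=\Phi\Big(\Big(\int V_a(q,\lambda_t)\,d\mu_t(q)\Big)_{a\in A}\Big).$$

If $\Phi$ is constant, Lemma 2 in the Appendix gives $LLR(h_t,Q)=O(\log\log t)$ almost surely, so $\lambda_t\to0$. Any lasting concern is thus due to feedback. Unlike Lanzani (2025), I do not assume that $N(Q)$ contains the true process. The test requires no knowledge of the economy.

## 3 Long-run Outcomes and Concern

**Definition 1.** A pair $(q,\lambda)$, with $q$ of full support and $\lambda\in[0,\infty]$, is a *Hansen–Sargent equilibrium* if $q=\pi(q,\lambda)$. It is a *rational expectations equilibrium* if $\lambda=0$.

By Brouwer's theorem, an equilibrium exists for each $\lambda$. In a $c$-robust equilibrium of Lanzani (2025), a correct model implies zero concern. Definition 1 requires a correct model and leaves the concern free.

### 3.1 Convergence

**Theorem 1.** *In every economy, the following hold almost surely.*

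1. *The empirical distribution $q_t$ converges to a limit $q_\infty$.*
2. *The limit model is asymptotically correct: $\frac1T\sum_{t\le T}\|p_t-q_\infty\|\to0$.*
3. *With $\lambda_\infty=\limsup_t\lambda_t$, the pair $(q_\infty,\lambda_\infty)$ is a Hansen–Sargent equilibrium.*

If only one level of concern supports $q_\infty$ as an equilibrium, part 2 implies that $\lambda_t\to\lambda_\infty$ along a set of dates of density one.

Part 1 rests on a ratchet. While concern is moderate, the data show almost no trend, so beliefs are nearly frozen. While concern is very high, behavior is nearly maxmin, so beliefs move toward $\pi^\circ$. No late phase carries beliefs appreciably away from $\pi^\circ$, and hence there can be no cycle.

Parts 2 and 3 must also exclude rapid swings in concern that average out in $q_t$. On short time scales, the estimated trend moves with a velocity that depends only on its own length. Along such a motion the length has no local maximum, except at a rest point. This rules out recurrent swings in any dimension.

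### 3.2 Lasting Concern

Let $E=\{w\in\mathbb R^Y:\sum_yw(y)=0\}$. Give $E$ the Fisher inner product $\langle w,w'\rangle_q=\sum_yw(y)w'(y)/q(y)$, with norm $\|\cdot\|_q$. At an equilibrium $(\bar q,\bar\lambda)$ with $\bar\lambda<\infty$, let

$$J=\partial_q\pi(\bar q,\bar\lambda):E\to E,\qquad v=\partial_\lambda\pi(\bar q,\bar\lambda)\in E.$$

The equilibrium is *responsive* if $v\neq0$.

**Definition 2.** A responsive equilibrium is *$\gamma$-stable* if there is $n\in E$ such that:

1. $\langle n,v\rangle_{\bar q}<0$, and $Jn-\frac{1+\gamma}2n$ is a multiple of $v$.
2. All eigenvalues of $\Pi J|_H$ have real part below $\frac{1+\gamma}2$. Here $H=\{w\in E:\langle n,w\rangle_{\bar q}=0\}$, and $\Pi$ is the projection onto $H$ along $v$.

The vector $n$ is the direction of the small trend that sustains the concern. The first condition says that this direction reproduces itself and that more concern pushes against it. The second says that deviations in other directions die out faster than the trend does.

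**Theorem 2.** *Let $(\bar q,\bar\lambda)$ be a $\gamma$-stable equilibrium with $0<\bar\lambda<\infty$. For every neighborhood of it, there is positive probability that $(q_t,\lambda_t)$ converges to a Hansen–Sargent equilibrium in that neighborhood and that $p_t-q_t\to0$.*

Along these paths the evidence against the model grows like $t^\gamma$, although the model's prediction error vanishes. The test never reaches a verdict, because the economy holds the normalized statistic at an interior level.

**Proposition 1.** *A responsive equilibrium is $\gamma$-stable in each of the following cases.*

1. *There are two outcomes.*
2. *$\langle w,Jw\rangle_{\bar q}<\frac{1+\gamma}2\|w\|_{\bar q}^2$ for all nonzero $w\in E$.*
3. *$\bar\lambda$ exceeds a finite threshold that depends only on the economy.*

The first case places no restriction on $J$. With two outcomes, an endogenous concern can sustain even equilibria that are expectationally unstable when the concern is held fixed.

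### 3.3 Rational Expectations

**Theorem 3.**

1. *Let $\gamma\le1/2$. If every rational expectations equilibrium is responsive, then $\mathbb P[\lambda_t\to0]=0$. Thus the limit equilibrium in Theorem 1 has $\lambda_\infty>0$ almost surely.*
2. *Let $\gamma>1/2$, and let $(q^*,0)$ be a rational expectations equilibrium at which all eigenvalues of $J$ have real part below $\gamma$. Then $\mathbb P[(q_t,\lambda_t)\to(q^*,0)]>0$.*

To see where the exponent comes from, suppose that at date $t$ beliefs have adjusted to a small concern $\lambda$. They are then at a distance of order $\lambda$ from rational expectations. Unless concern rises, their total future movement is at most of order $\sqrt{\lambda t^{\gamma-1}}$. A concern much larger than $t^{\gamma-1}$ is therefore locked in. Sampling noise repeatedly produces displacements that are large multiples of $t^{-1/2}$, and these exceed the lock-in level when $\gamma\le1/2$.

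## 4 Application: Entry in a Competitive Market

Each period, a continuum of firms decide whether to enter a market. The price is $y\in\{0,1\}$. A firm with cost $k$ earns $y-k$ if it enters and $0$ otherwise. Identify $q$ with the probability of the high price, and let

$$V(q,\lambda)=-\tfrac1\lambda\log(1-q+qe^{-\lambda}).$$

Costs have a twice continuously differentiable distribution function $S$. It vanishes up to some $k_0>0$ and has positive derivative on $(k_0,1)$. If a share $\alpha$ of firms enters, the price is high with probability $P(\alpha)\in(0,1)$. The function $P$ is twice continuously differentiable, with $P'<0$ and $P(0)>k_0$. Hence

$$\pi(q,\lambda)=P(S(V(q,\lambda))),\qquad\pi^\circ=P(0).$$

Since $\pi$ is nonincreasing in $q$, each $\lambda$ has a unique equilibrium $q(\lambda)$. Let $\lambda^\circ\in(0,\infty)$ solve $V(\pi^\circ,\lambda^\circ)=k_0$. Equilibrium entry decreases strictly in $\lambda$ until it stops at $\lambda^\circ$.

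**Corollary 1.** *In the entry market:*

1. *Almost surely, $\lambda_t$ converges to some $\lambda_\infty\in[0,\lambda^\circ]$, and both $q_t$ and $p_t$ converge to $q(\lambda_\infty)$.*
2. *The support of $\lambda_\infty$ is the whole interval $[0,\lambda^\circ]$.*
3. *$\lambda_\infty>0$ almost surely if and only if $\gamma\le1/2$.*

This market is favorable to ordinary learning, since its rational expectations equilibrium is unique and expectationally stable. Yet with $\gamma\le1/2$, firms almost surely end up knowing the true price distribution while a positive mass of them forgo positive expected profits forever. If they began to enter, prices would drift down, and the drift would renew the doubts that kept them out. Markets with identical primitives end up with different amounts of entry.

## 5 Discussion

### 5.1 Other Tests and Rules

Two of the conclusions use only a lower bound on the concern.

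**Proposition 2.** *Part 1 of Theorem 1 and the conclusion $\mathbb P[\lambda_t\to0]=0$ in part 1 of Theorem 3 remain true if $\lambda_t$ is any finite function of the history that is at least as large as the concern in (1).*

These conclusions therefore survive adding structural breaks, serial correlation, or any other alternatives to $N(Q)$. They also survive more demanding rules.

The restriction to demanding agents matters. If $\gamma\ge1$ and $q_t$ converges, Lemma 2 gives $LLR(h_t,Q)=o(t)$, so the concern vanishes. The roles of the types thus differ from those in the single-agent taxonomy. There, a wrong model leads sophisticated agents to robust control. Here, sophisticated agents can settle only on rational expectations, and demanding agents are the ones who sustain robust control.

### 5.2 Limitations

Agents are myopic and share their data and their concern. Theorem 2 is proved for the trend test only, and I do not show that $\gamma$-stability is necessary. Outside the entry market, I do not determine when $\lambda_\infty=\infty$ has positive probability.

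## A Appendix

The symbols $C$ and $k$ denote positive constants that may change from line to line. In pathwise arguments they may depend on the path. The norm $\|\cdot\|$ is Euclidean.

Values lie in a compact cube, so $p_t$ always lies in a compact convex set $K$ in the interior of $\Delta(Y)$. In particular, every finite history has positive probability. Fix a compact neighborhood $K'$ of $K$ in that interior.

Let $\xi_{t+1}=y_{t+1}-p_t$, $M_t=\sum_{s\le t}\xi_s$, and $\varphi(t)=\sqrt{t\log\log(t+16)}$. I use the law of the iterated logarithm of Stout (1970). It states that if a real martingale $N_t$ has bounded increments and its conditional variances sum to $\Sigma_t\to\infty$, then $\limsup N_t/\sqrt{2\Sigma_t\log\log\Sigma_t}=1$ almost surely. It gives

$$\|M_t\|=O(\varphi(t))\quad\text{almost surely.}\tag{2}$$

Hence $q_t\in K'$ for all large $t$.

Define a lagging average and the estimated trend by

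$$m_t=\frac2{t(t+1)}\sum_{s\le t}sq_s,\qquad z_t=q_t-m_t=\frac1t\sum_{s\le t}\tau_sy_s,\qquad\tau_s=\frac{2s-t-1}{t+1}.$$

The weights satisfy $\sum_s\tau_s=0$ and $\omega_t:=\frac1t\sum_s\tau_s^2=\frac{t-1}{3(t+1)}$. Direct computation gives

$$m_{t+1}-m_t=\frac{2z_{t+1}}t,\qquad z_{t+1}=\frac t{t+2}\Big(z_t+\frac{y_{t+1}-q_t}{t+1}\Big).\tag{3}$$

Set

$$\beta=\frac{1-\gamma}2,\qquad\varepsilon_t=\sqrt{2c/3}\;t^{-\beta},\qquad\zeta_t=\frac{z_t}{\varepsilon_t},\qquad\sigma_t=\frac{t}{(t+1)(t+2)\varepsilon_{t+1}}=\frac{1+O(1/t)}{t\varepsilon_t}.$$

Then

$$\zeta_{t+1}-\zeta_t=-\Big(\frac{2-\beta}t+O(t^{-2})\Big)\zeta_t+\sigma_t(p_t-q_t+\xi_{t+1}).\tag{4}$$

Because $0<\beta<1/2$, we have $\varphi(t)/t=o(\varepsilon_t)$, $\sum\varepsilon_t/t<\infty$, $\sum\sigma_t=\infty$, and $\sum\sigma_t^2<\infty$. In particular, $\sum\sigma_t\xi_{t+1}$ converges almost surely.

**Lemma 1.** *If $q_t\in K'$, then $\|p_t-\pi(q_t,\lambda_t)\|\le C/t$. Moreover, $\|\partial_q\pi(q,\lambda)\|\le C/\lambda$ on $K'$.*

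**Proof.** For $w\in E$, let

$$d=\frac{\sum_yw(y)e^{-\lambda u(a,y)}}{\sum_yq(y)e^{-\lambda u(a,y)}}.$$

The first and second derivatives of $V_a(\cdot,\lambda)$ in direction $w$ are $-d/\lambda$ and $d^2/\lambda$. On compact subsets of the interior, $|d|\le C\min(1,\lambda)\|w\|$. This proves the second claim and bounds both derivatives uniformly in $\lambda$.

Since $V_a$ is bounded, its first-order Taylor remainder at $q\in K'$ is at most $C\|q'-q\|^2$ for all $q'\in\Delta(Y)$. The posterior has mean $q_t+O(1/t)$ and variance $O(1/t)$. As $\Phi$ is Lipschitz on the cube of values, the first claim follows. ∎

**Lemma 2.** *At every history, $LLR(h_t,Q)\ge3t\|z_t\|^2$. Uniformly for $q_t\in K'$, small $z_t$, and $t\ge2$,*

$$LLR(h_t,Q)=\tfrac32t\|z_t\|_{q_t}^2\big(1+O(\|z_t\|+1/t)\big).$$

*Consequently, under the respective conditions,*

$$\|z_t\|\le\varepsilon_t\sqrt{\lambda_t},\tag{5}$$

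$$\lambda_t=\|\zeta_t\|_{q_t}^2\big(1+O(\|z_t\|+1/t)\big).\tag{6}$$

**Proof.** Write trends as exponential tilts of $q_t$, taking limits if $q_t$ lacks full support. With $\mathcal K(\theta)=\log\sum_yq_t(y)e^{\theta_y}$,

$$\frac{LLR(h_t,Q)}t=\sup_{\theta\cdot q_t=\theta'\cdot q_t=0}\Big[\theta'\cdot z_t-\frac1t\sum_{s\le t}\mathcal K(\theta+\tau_s\theta')\Big].$$

Take $\theta=0$, and take $\theta'$ equal to $6z_t$ up to an additive constant. Hoeffding's lemma gives $\mathcal K(\tau_s\theta')\le9\tau_s^2\|z_t\|^2$. The bracket is then at least $(6-9\omega_t)\|z_t\|^2\ge3\|z_t\|^2$.

Near the origin, the bracket equals

$$\theta'\cdot z_t-\tfrac12\big(\mathrm{Var}_{q_t}\theta+\omega_t\mathrm{Var}_{q_t}\theta'\big)+O(\|\theta\|^3+\|\theta'\|^3).$$

It is concave and vanishes at the origin. For small nonzero $z_t$ it is negative on a sphere of radius $C\|z_t\|$. Its maximum is therefore attained inside that sphere, and equals $\|z_t\|_{q_t}^2/(2\omega_t)+O(\|z_t\|^3)$. ∎

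**Lemma 3.**

1. *Let $m^T\to\bar q\in K$ in $\Delta(Y)$ and $z^T\to0$ in $E$. For large $T$, some history of length $T$ has $\|m_T-m^T\|+\|z_T-z^T\|\le CT^{-1/2}$.*
2. *Let $Z_t\ge0$ be adapted, let $\vartheta\ge T$ be a stopping time, and let $b_t\ge0$ be a deterministic summable sequence. Suppose that $\mathbb E[Z_{t+1}|h_t]\le(1-k/t)Z_t+b_t$ for $T\le t<\vartheta$, and that $Z_\vartheta\ge\eta_0>0$ when $\vartheta<\infty$. Then*
$$\mathbb P[\vartheta<\infty\,|\,h_T]\le\Big(Z_T+\sum_{t\ge T}b_t\Big)\Big/\eta_0,$$
*and $Z_t\to0$ almost surely on $\{\vartheta=\infty\}$.*

**Proof.** (1) Draw $y_1,\dots,y_T$ independently with means $m^T+z^T+\tau_sz^T/\omega_T$. Then $(m_T,z_T)$ has mean $(m^T,z^T)$ and variance $O(1/T)$, so some realization is as required.

(2) The process

$$Z_{t\wedge\vartheta}+\sum_{s\ge t}b_s+\sum_{T\le s<t\wedge\vartheta}kZ_s/s$$

is a nonnegative supermartingale. The maximal inequality gives the bound. The same process without its last sum is also a nonnegative supermartingale. So on $\{\vartheta=\infty\}$, $Z_t$ converges and $\sum Z_t/t<\infty$, which forces the limit to be zero. ∎

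**Proof of Theorem 1.** *Part 1.* Fix a path satisfying (2), and translate coordinates so that $\pi^\circ=0$. Fix $\eta>0$. By Lemma 1 and continuity of $\pi$ on $K'\times[0,\infty]$, there are $L$ and $T_0$ such that $\|p_t\|\le\eta$ whenever $t\ge T_0$ and $\lambda_t>L$.

**Claim 1.** *For $t\ge T_0$ there is $\kappa_t\in[0,1/2]$ with $\|z_t+\kappa_tm_t\|\le4\eta\kappa_t+C\varepsilon_t$.*

*Proof.* Let $s$ be the last date in $[T_0,t]$ with $\lambda_s\le L$, or let $s=T_0$ if there is none. Put $r=s/t$. In the first case, (5) and $r^2\varepsilon_s\le\varepsilon_t$ give $r^2z_s=O(\varepsilon_t)$. In the second case the same bound holds because $r^2=O(t^{-2})$.

For $s\le j\le t$, (2) gives

$$jq_j=sq_s+e^{(j)}+O(\varphi(t)),\qquad\|e^{(j)}\|\le\eta(j-s).$$

Take $j=t$ to compute $q_t$, and sum over $j$ to compute $m_t$. The result is

$$q_t=rq_s+e_1+O(\varepsilon_t),$$

$$m_t=r^2m_s+2r(1-r)q_s+e_2+O(\varepsilon_t)=r(2-r)q_s+e_2+O(\varepsilon_t),$$

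with $\|e_1\|,\|e_2\|\le\eta(1-r)$. Let $\kappa_t=(1-r)/(2-r)$. The terms in $q_s$ cancel, leaving

$$z_t+\kappa_tm_t=e_1-(1-\kappa_t)e_2+O(\varepsilon_t).$$

Since $1-r\le2\kappa_t$, the claim follows. □

By (3), $m_{t-1}=m_t-2z_t/(t-1)$. Claim 1 then yields

$$\|m_{t-1}\|\ge\|m_t\|+\frac2{t-1}\big[\kappa_t(\|m_t\|-4\eta)-C\varepsilon_t\big].\tag{7}$$

So $\max(\|m_t\|,4\eta)$ is nonincreasing up to summable errors, and it converges. As $\eta$ is arbitrary, $\|m_t\|$ converges to some $d\ge0$.

If $d=0$, then $m_t\to0$, and Claim 1 applied for every $\eta$ gives $z_t\to0$.

If $d>0$, take $\eta<d/8$. Summing (7) gives $\sum\kappa_t/t<\infty$, so Claim 1 gives $\sum\|z_t\|/t<\infty$. Hence $m_t$ converges by (3). Since $\|z_{t+1}-z_t\|=O(1/t)$, the same summability forces $z_t\to0$.

In both cases $q_t=m_t+z_t$ converges and $z_t\to0$.

*Part 2.* Undo the translation. In this part and the next, norms and inner products on $E$ are the Fisher ones at $q_\infty$. Put

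$$g(\lambda)=\pi(q_\infty,\lambda)-q_\infty,\qquad F(\zeta)=g(\|\zeta\|^2).$$

The field $F$ is bounded and continuously differentiable, and it extends continuously to the one-point compactification of $E$. By (4), (6), Lemma 1, and $z_t\to0$,

$$\zeta_{t+1}-\zeta_t=\sigma_t\big(F(\zeta_t)+\xi_{t+1}+o(1)\big),\qquad p_t-q_\infty=F(\zeta_t)+o(1).\tag{8}$$

**Claim 2.** *Along a nonconstant solution of $\dot\zeta=F(\zeta)$, every critical point of $\rho=\|\zeta\|^2$ is a strict local minimum. Every recurrent point of the flow is a zero of $F$.*

*Proof.* We have $\dot\rho=2\langle\zeta,g(\rho)\rangle$ and

$$\ddot\rho=2\|g(\rho)\|^2+2\langle\zeta,g'(\rho)\rangle\dot\rho.$$

By uniqueness of solutions, $g(\rho)\ne0$ along a nonconstant solution. So $\dot\rho=0$ implies $\ddot\rho>0$.

There are thus two possibilities for such a solution. Either $\rho$ is strictly monotone on $[0,\infty)$, or $\dot\rho$ is negative at time zero and positive at all large times. Both $\rho$ and $\dot\rho$ are continuous functions of position. So in neither case does the solution return arbitrarily close to its initial point at large times. □

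Let $\nu_T$ be the distribution of $\zeta_t$ over $T\le t<2T$, with weights proportional to $\sigma_t$. The total weight is of order $1/\varepsilon_T$, which tends to infinity. Let $\nu$ be any limit point of $(\nu_T)$ on the compactification.

Fix a countable family of compactly supported $C^1$ functions that is dense among all such functions in the $C^1$ norm. For each $f$ in the family, the martingale $\sum\sigma_tDf(\zeta_t)\xi_{t+1}$ converges almost surely. Expand $f(\zeta_{2T})-f(\zeta_T)$ using (8), and divide by the total weight. This gives

$$\int Df(\zeta)F(\zeta)\,d\nu=0.$$

By density, the identity holds for every compactly supported $C^1$ function. The composition of such a function with the flow is again of this kind. So the restriction of $\nu$ to $E$ is a finite invariant measure. By Poincaré's recurrence theorem and Claim 2, $F=0$ at $\nu$-almost every point of $E$.

It remains to consider mass at infinity. Since $z_t\to0$, we have $\zeta_{2T}-\zeta_T=o(1/\varepsilon_T)$. Summing (8) therefore gives $\int F\,d\nu=0$. Thus $\nu(\{\infty\})g(\infty)=0$, and so $\int\|F\|\,d\nu=0$.

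This holds for every limit point $\nu$. The weights on $[T,2T)$ are comparable to uniform weights, so part 2 follows from (8).

*Part 3.* By (6), $\lambda_\infty=\limsup\|\zeta_t\|^2$.

Suppose first that $\lambda_\infty<\infty$. Interpolate $(\zeta_t)$ linearly with time steps $\sigma_t$, and center the interpolation at dates along which $\|\zeta_t\|^2\to\lambda_\infty$. By (8), convergence of $\sum\sigma_t\xi_{t+1}$, and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution of $\dot\zeta=F(\zeta)$ on $\mathbb R$. Along this solution, $\rho$ attains its maximum $\lambda_\infty$ at time zero. By Claim 2 the solution is constant, so $g(\lambda_\infty)=0$.

Suppose next that $\lambda_\infty=\infty$ and, toward a contradiction, that $g(\infty)\neq0$. Choose a ball outside which $\langle g(\infty),F(\zeta)\rangle\ge\|g(\infty)\|^2/2$. By part 2, $\zeta_t$ visits this ball infinitely often.

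During a late excursion outside the ball, (8) shows that $\langle g(\infty),\zeta_t\rangle$ rises by at least $\frac14\|g(\infty)\|^2\sum\sigma_t-o(1)$, where the sum runs over the excursion. The excursion starts and ends in the ball, so these sums are uniformly bounded. By (8) again, $\zeta_t$ is bounded, a contradiction. ∎

**Proof of Theorem 2.** Scale $n$ so that $\|n\|_{\bar q}^2=\bar\lambda$. Put $\Gamma=\Pi(J-I)|_H$. Since $\frac{1+\gamma}2=1-\beta$, Definition 2 says that

$$\Pi(J-I)n=-\beta\Pi n\tag{9}$$

and that all eigenvalues of $\Gamma+\beta I$ have negative real part. In particular, $\Gamma$ is invertible.

*Step 1: Coordinates.* As $\langle n,v\rangle_{\bar q}\ne0$, the equation

$$\langle n,\pi(m,\ell(m))-m\rangle_{\bar q}=0$$

defines a $C^2$ function $\ell$ near $\bar q$, with $\ell(\bar q)=\bar\lambda$. Let

$$G(m)=\pi(m,\ell(m))-m\in H.$$

Then $DG(\bar q)=\Pi(J-I)$. Let $J_m$ and $v_m$ be the partial derivatives of $\pi$ at $(m,\ell(m))$, and let $\Pi_m$ be the projection onto $H$ along $v_m$. Define

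$$W_t=\frac{G(m_t)}{\varepsilon_t},\qquad U_t=\Pi_{m_t}\zeta_t,\qquad\delta_t=\|\zeta_t\|_{m_t}^2-\ell(m_t).$$

By the inverse function theorem, near $(\zeta,m)=(n,\bar q)$ we can write $\zeta=\Psi(U,\delta,m)$ with $\Psi$ of class $C^1$. At the base point, $\partial_U\Psi$ is the identity on $H$.

Let $\bar U=\Pi n$ and $\bar W=2\Pi n$. Fix a small $\eta>0$. Let $\vartheta$ be the first date $t\ge T$ at which one of $\|m_t-\bar q\|$, $\|\zeta_t-n\|$, $\|W_t-\bar W\|$ exceeds $\eta$. The estimates below hold for $T\le t<\vartheta$, with deterministic constants. I drop time subscripts and write $\Delta$ for one-period increments. Let $b=\varepsilon/t+\sigma^2$, which is summable.

*Step 2: Increments.* By (3) and (6),

$$\Delta m=2\varepsilon\zeta/t+O(t^{-2}),\qquad\lambda=\ell(m)+\delta+O(\varepsilon).$$

Lemma 1, Taylor's formula, and $1/t=O(\varepsilon^2)$ give

$$p-q=\varepsilon W+\varepsilon(J_m-I)\zeta+v_m(\lambda-\ell(m))+O(\varepsilon^2+\delta^2).$$

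Insert this in (4) and use $\Pi_mv_m=0$. We obtain

$$\Delta W=\tfrac1t\big[\beta W+2DG(m)\zeta\big]+O(b),$$

$$\Delta U=\tfrac1t\big[W+\Pi_m(J_m-I)\zeta-(2-\beta)U\big]+\sigma\Pi_m\xi+O(\sigma\delta^2+b),$$

$$\Delta\delta=2\sigma\langle\zeta,v_m\rangle_m\,\delta+2\sigma\langle\zeta,\xi\rangle_m+O(1/t+\sigma\delta^2+b).$$

For small $\eta$, the coefficient $\langle\zeta,v_m\rangle_m$ is bounded above by a negative constant, and $|\delta|$ is small. Also, $1/(\sigma t^2)=O(b)$, so for every $\eta'>0$,

$$|\delta|/t\le\eta'\sigma\delta^2+Cb/\eta'.\tag{10}$$

It follows that

$$\mathbb E[\Delta(\delta^2)\,|\,h_t]\le-k\sigma\delta^2+Cb.\tag{11}$$

*Step 3: The slow variables.* Let $\Theta(W,U;m)$ be the pair of square brackets in Step 2, evaluated at $\zeta=\Psi(U,0,m)$. By (10), this substitution changes the increments by $O(\sigma\delta^2+b)$.

By (9), $\Theta(\bar W,\bar U;\bar q)=0$. The linearization at this point is

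$$\dot w=\beta w+2\Gamma x,\qquad\dot x=w+\Gamma x-(2-\beta)x.$$

In the variables $w'=w+\Gamma x$ and $x$, it becomes

$$\dot w'=(\Gamma+\beta I)w',\qquad\dot x=w'-(2-\beta)x.$$

All its eigenvalues therefore have negative real part. By the implicit function theorem, $\Theta(\cdot\,;m)$ has a zero $s(m)$ of class $C^1$, with $s(\bar q)=(\bar W,\bar U)$. By Lyapunov's theorem and continuity, there is a positive definite quadratic form $\mathcal Q$ such that

$$\nabla\mathcal Q(e)\cdot\Theta(s(m)+e;m)\le-k\mathcal Q(e)$$

for small $e$ and for $m$ near $\bar q$. Put $e_t=(W_t,U_t)-s(m_t)$. Since $\Delta m=O(b)$,

$$\mathbb E[\Delta\mathcal Q(e)\,|\,h_t]\le-k\mathcal Q(e)/t+C(\sigma\delta^2+b).\tag{12}$$

If $H=\{0\}$, this step is vacuous and $\mathcal Q=0$.

*Step 4: Conclusion.* Let $Z_t=\mathcal Q(e_t)+C_0\delta_t^2$, with $C_0$ large. By (11), (12), and $t\sigma_t\to\infty$,

$$\mathbb E[Z_{t+1}|h_t]\le(1-k/t)Z_t+Cb_t.$$

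Up to date $\vartheta$, the total movement of $m_t$ is $O(\varepsilon_T)$, and all increments are $O(\sigma_T)$. Suppose $T$ is large and $m_T$ is close enough to $\bar q$. Then an exit can occur only through $\zeta$ or $W$, and it implies $Z_\vartheta\ge\eta_0$ for some $\eta_0>0$ independent of $T$.

Apply Lemma 3(1) with

$$m^T=\bar q+\varepsilon_T\Gamma^{-1}\bar W,\qquad z^T=\varepsilon_Tn.$$

Because $T^{-1/2}=o(\varepsilon_T)$, the resulting histories have $Z_T\to0$. By Lemma 3(2), the conditional probability of $\{\vartheta=\infty\}$ after these histories tends to one. Each history has positive probability.

On $\{\vartheta=\infty\}$, $m_t$ converges to a point $m_\infty$ within $O(\varepsilon_T)$ of $\bar q$. Moreover $z_t\to0$, $G(m_t)=\varepsilon_tW_t\to0$, and almost surely $\delta_t\to0$. Hence $(q_t,\lambda_t)$ converges to the equilibrium $(m_\infty,\ell(m_\infty))$, and $p_t\to m_\infty$ by Lemma 1. Taking $T$ large completes the proof. ∎

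**Proof of Proposition 1.** (1) The space $E$ is a line. Take $n=-v$, so that $H=\{0\}$.

(2) Let $B=J-\frac{1+\gamma}2I$. Then $\langle w,Bw\rangle_{\bar q}<0$ for $w\ne0$, so $B$ is invertible. The vector $n=B^{-1}v$ satisfies the first condition of Definition 2.

Let $\Pi Bw=\chi w$ for some nonzero $w$ in the complexification of $H$. Then $B(w-\alpha n)=\chi w$ for some $\alpha\in\mathbb C$. Since $w$ is orthogonal to $n$, the vector $x=w-\alpha n$ is nonzero and satisfies $\langle Bx,x\rangle_{\bar q}=\chi\|w\|_{\bar q}^2$ in the Hermitian product. The left side has negative real part, so $\chi$ does too.

(3) All equilibria lie in $K$. By Lemma 1, $\|J\|\le C/\bar\lambda$, so case (2) applies for large $\bar\lambda$. ∎

**Proof of Theorem 3.** *Part 1.* I first record a property of the noise.

**Claim 3.** *Almost surely, every nonzero rational vector $e\in E$ satisfies*

$$\limsup_{T\to\infty}\ \min_{T<t\le2T}\frac{e\cdot M_t}{\varphi(T)}>0.$$

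*Proof.* The conditional variances of $e\cdot\xi_t$ are bounded away from zero. By the law of the iterated logarithm, there is a deterministic $k>0$ such that $e\cdot M_T\ge k\varphi(T)$ infinitely often. Let $T_j$ be the first such date after $j$.

By Doob's inequality, the conditional probability that $e\cdot M_t$ falls by more than $k\varphi(T_j)/2$ between $T_j$ and $2T_j$ is at most $CT_j/\varphi(T_j)^2$. This bound tends to zero uniformly as $j\to\infty$. So almost surely the fall fails to occur for infinitely many $j$. □

Take a path satisfying (2), Claim 3, and part 1 of Theorem 1. Suppose that $\lambda_t\to0$ on it. By Lemma 1 and (2), the limit $q^*$ of $q_t$ satisfies $q^*=\pi(q^*,0)$. This equilibrium is responsive, so there is a rational $e\in E$ with $e\cdot v>0$. For large $t$,

$$e\cdot(p_t-q^*)\ge k\lambda_t-C\|q_t-q^*\|-C/t.$$

Let $X_t=\sum_{s\le t}\|q_s-q^*\|$ and $B_t=\sum_{s\le t}\lambda_s$. Since $t(q_t-q^*)=\sum_{s<t}(p_s-q^*)+M_t$, for $t\ge2$ we have

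$$t\,e\cdot(q_t-q^*)\ge kB_{t-1}-CX_t-C\log t+e\cdot M_t.$$

Averaging over $T<t\le2T$ gives

$$kB_T+\min_{T<t\le2T}e\cdot M_t\le CX_{2T}+C\log(2T).\tag{13}$$

Let $\psi(t)=t^{1/4}\varphi(t)^{1/2}$, so that $\psi=o(\varphi)$. Suppose that, for some $\theta\in[0,1/2]$ and $N\ge1$,

$$B_t\le Nt^\theta\varphi(t)\quad\text{for all }t.\tag{14}$$

The constants that follow do not depend on $\theta$ or $N$. Since $\gamma\le1/2$, we have $\varepsilon_s^2\le Cs^{-1/2}$. By (5) and the Cauchy–Schwarz inequality,

$$\sum_{T\le s<2T}\|z_s\|\le C\sqrt{T^{1/2}B_{2T}}\le C\sqrt N\,T^{\theta/2}\psi(T).$$

Now use (3) and $m_t\to q^*$, and sum over dyadic blocks:

$$\|m_t-q^*\|\le\sum_{s>t}\frac{2\|z_s\|}{s-1}\le C\sqrt N\,t^{\theta/2-1}\psi(t).$$

The dyadic series converges uniformly in $\theta$, because $\theta/2\le1/4$ and $\psi(2^jt)\le C2^{0.6j}\psi(t)$. The last two displays imply

$$X_t\le C\sqrt N\,t^{\theta/2}\psi(t).\tag{15}$$

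By (2), (13), and (15), inequality (14) also holds with $(\theta/2,C_1\sqrt N)$ in place of $(\theta,N)$, for a fixed $C_1\ge1$.

Since $\lambda_t$ is bounded, (14) holds with $\theta=1/2$ and some $N$. Under iteration the exponent tends to $0$ and the constant tends to $C_1^2$. So (14) holds with $\theta=0$, and (15) gives $X_t=O(\psi(t))=o(\varphi(t))$. As $B_T\ge0$, inequality (13) now contradicts Claim 3.

*Part 2.* Let $x_t=(q_t-q^*)/\varepsilon_t^2$ and $\tilde x_t=(m_t-q^*)/\varepsilon_t^2$. Let $\vartheta$ be the first date from $T$ on at which $(x_t,\tilde x_t)$ leaves a small ball around zero. Before that date, (6) gives $\lambda_t\le C\varepsilon_t^2\|x_t-\tilde x_t\|^2$. By Lemma 1 and (3),

$$\Delta x=\tfrac1t\big[(J-\gamma I)x+O(\|x\|^2+\|\tilde x\|^2)\big]+\frac{\xi_{t+1}}{(t+1)\varepsilon_{t+1}^2}+O(t^{-1-\gamma}),$$

$$\Delta\tilde x=\tfrac1t\big[2x-(1+\gamma)\tilde x\big]+O(t^{-1-\gamma}).$$

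The linear part is block triangular, and all its eigenvalues have negative real part. Let $Z_t$ be a quadratic Lyapunov function for it, evaluated at $(x_t,\tilde x_t)$. If the ball is small enough,

$$\mathbb E[Z_{t+1}|h_t]\le(1-k/t)Z_t+Ct^{-2\gamma}.$$

The last term is summable because $\gamma>1/2$. For the same reason $T^{-1/2}=o(\varepsilon_T^2)$, so Lemma 3(1) provides histories with $Z_T\to0$. By Lemma 3(2), $\vartheta=\infty$ with positive probability. On that event, $q_t-q^*$ and $\lambda_t$ are both $O(\varepsilon_t^2)$. ∎

**Proof of Corollary 1.** For $\lambda<\lambda^\circ$, the equilibrium has $V(q(\lambda),\lambda)>k_0$. Otherwise no firm would enter and $q(\lambda)=\pi^\circ$, contrary to $V(\pi^\circ,\lambda)>k_0$. Since $\partial_\lambda V<0$, these equilibria are responsive. They also have $J\le0$. Given part 1, part 2 follows from Theorem 2 and Proposition 1(1), and part 3 follows from Theorem 3.

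For part 1, identify $E$ with $\mathbb R$ isometrically for the Fisher norm at $q_\infty$. The increments of $\zeta_t$ tend to zero, and the noise terms in (4) have a convergent sum. Hence, if at late dates the drift in (4) has one sign on an interval, then $\zeta_t$ crosses that interval in the opposite direction only finitely often. I use this fact three times.

Suppose $q_\infty\ne\pi^\circ$. By Theorem 1, $\lambda_\infty<\lambda^\circ$. The only zeros of $F$ are $\pm\sqrt{\lambda_\infty}$. If $\zeta_t$ did not converge, it would cross some compact interval free of zeros infinitely often in both directions, contrary to (8). So $\lambda_t\to\lambda_\infty$.

Suppose $q_\infty=\pi^\circ$. Put the origin at $\pi^\circ$, and orient the line so that $p_t\ge0$. By (2), $m_t\ge-o(\varepsilon_t)$. Let $\zeta^\circ=\sqrt{\lambda^\circ}$. Then $F>0$ on $(-\zeta^\circ,\zeta^\circ)$. By (8), $\zeta_t$ cannot stay forever in a compact subinterval of this interval, and it cannot cross one downward infinitely often. So either $\liminf\zeta_t\ge\zeta^\circ$ or $\limsup\zeta_t\le-\zeta^\circ$.

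By (3) and $m_t\to0$,

$$m_t=-\sum_{s>t}\frac{2\varepsilon_s\zeta_s}{s-1}.$$

The first alternative would give $m_t\le-k\varepsilon_t$, which is impossible. So the second holds, and

$$\liminf m_t/\varepsilon_t\ge2\zeta^\circ/\beta>4\zeta^\circ.$$

Fix $\eta\in(0,1/6)$. At late dates with $\zeta_t\le-(1+\eta)\zeta^\circ$, no firm enters, so $p_t=0$. On the interval $[-(1+2\eta)\zeta^\circ,-(1+\eta)\zeta^\circ]$, the drift in (4) is therefore

$$\frac1t\Big[-(1+o(1))\frac{m_t}{\varepsilon_t}+(3-\beta)|\zeta_t|+o(1)\Big]<0.$$

If $\zeta_t$ were below this interval at arbitrarily late dates, it would eventually stay below $-(1+\eta)\zeta^\circ$. Then $p_t=0$ from some date on, and (2) would give $\zeta_t\to0$, a contradiction. Hence $\zeta_t\to-\zeta^\circ$ and $\lambda_t\to\lambda^\circ$.

In both cases, Lemma 1 gives $p_t\to q(\lambda_\infty)$. ∎

**Proof of Proposition 2.** The two proofs use the rule for $\lambda_t$ only through (5), which remains valid when $\lambda_t$ is increased. Lemma 1 and (2) hold for every rule. ∎
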